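# The Sharp Isometry Threshold of Hard-Thresholding Pursuit under Sparse Permutation and Known Correspondences

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the recovery condition for augmented hard-thresholding pursuit (A-HTP) can be relaxed. Sresth, Mulleti and Rajwade introduced this algorithm to recover a $k$-sparse vector from compressive measurements, of which $s$ are permuted and $m$ are known to be in place. Their guarantee requires a structured restricted isometry constant of at most $1/\sqrt3\approx0.5774$. We prove that, with unit learning rate, the exact worst-case threshold is $2-\sqrt2\approx0.5858$. Below it, A-HTP converges geometrically and is stable to noise. Above it, for all $k,s\ge3$, we construct noiseless instances on which A-HTP fails for every sequence of positive learning rates. In these instances, the sensing matrix is nearly an isometry on sparse vectors, all correct correspondences but one are known, and the known ones alone determine the signal. We also find the threshold for every constant learning rate up to $5/4$. Lastly, we show that $2-\sqrt2$ is the sharp threshold on $\delta_{3k}$ for ordinary hard-thresholding pursuit when $k\geq3$, which improves Foucart's bound of 2011.

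## 1 Introduction

In unlabeled sensing, a vector $\beta^*\in\mathbb R^p$ is to be estimated from

$$y=PA\beta^*+w,\tag{1}$$

where $A\in\mathbb R^{N\times p}$ is known, $P$ is an unknown permutation matrix and $w$ is noise. Unnikrishnan et al. (2018) studied uniqueness for $N>p$, and Slawski & Ben-David (2019) treated permutations that move few entries. Peng et al. (2021) considered sparse $\beta^*$ with $N<p$.

Sresth et al. (2025) combine a sparse signal and a sparse permutation with a third ingredient: some correspondences are known in advance. Their algorithm A-HTP estimates the signal and the permutation error jointly, and thresholds the two separately. Their Theorem 2 gives geometric convergence when a structured restricted isometry constant is at most $1/\sqrt3$. Constants of this kind also appear in Li (2013), Bastounis & Hansen (2017) and Adcock et al. (2018).

The number $1/\sqrt3$ comes from the analysis of hard-thresholding pursuit (HTP) by Foucart (2011). To our knowledge, it has remained the best bound for HTP itself. Sharp isometry constants are known for $\ell_1$ minimization (Cai & Zhang, 2014). Zhao & Luo (2023) raised the bound to $(\sqrt5-1)/2\approx0.618$ for iterative hard thresholding, which has no least-squares step. Recent work on scaled variants of HTP (Meng & Zhao, 2026) still proceeds by contracting the error at each step.

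**Possible Sources of Improvement:** A-HTP has more structure than its analysis uses. One block of its matrix consists of orthonormal columns, the corruption comes from a permutation, some correspondences are known, and the learning rate can be tuned. It is natural to ask how much these features add to the threshold. We show that a finer analysis raises $1/\sqrt3$ to $2-\sqrt2$, and that all four features together add nothing more.

### 1.1 Our Contribution

The results are stated in terms of the function

$$\delta_\star(\mu):=\min\Big\{2-\sqrt2,\ \frac{2\mu}{1+\sqrt{1+4\mu^2}}\Big\},\qquad\mu>0.\tag{2}$$

The second entry is the positive root of $\delta=\mu(1-\delta^2)$. Hence $\delta_\star(\mu)=2-\sqrt2$ whenever $\mu\ge(2+3\sqrt2)/7\approx0.892$.

1. For a constant learning rate $\mu\le5/4$, we prove geometric convergence and stability whenever the structured constant is below $\delta_\star(\mu)$ (Theorem 1).

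2. For all $k,s\ge3$, we construct instances just above the threshold on which A-HTP never recovers the signal (Theorem 2). The corruption is a true $s$-cycle. A single instance works for every number of known correspondences from $0$ to $N-s-1$.

3. We obtain the sharp threshold $2-\sqrt2$ for ordinary HTP with $k\ge3$, and show that no step-size rule can raise it (Corollary 1).

All thresholds refer to the worst case over sensing matrices. We make no claim when the isometry constant equals the threshold.

## 2 Problem Formulation and Notations

We consider equation 1 under the following assumptions.

(C1) The matrix $A$ and the noise $w$ are deterministic.

(C2) The vector $\beta^*$ is $k$-sparse, with $k\le p$.

(C3) The first $m$ measurements are known to be in place. We write $n:=N-m$ and split $A$ into its first $m$ rows $A_1$ and its other rows $A_2$.

(C4) The restriction $P_2$ of $P$ to the last $n$ measurements moves at most $s\le n$ of them.

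With $z^*:=(P_2-I)A_2\beta^*$, we have

$$y=Hx^*+w,\qquad H:=\begin{bmatrix}A_1&0\\A_2&I_n\end{bmatrix},\qquad x^*:=\begin{bmatrix}\beta^*\\z^*\end{bmatrix}.$$

The first $p$ coordinates form the *signal block* and the last $n$ form the *corruption block*. An index set is *admissible* if it has exactly $k$ elements in the signal block and $s$ in the corruption block. We fix an admissible set $T\supseteq\operatorname{supp}(x^*)$. Norms without a subscript are Euclidean or spectral.

**Definition 1** (Sresth et al., 2025). *The structured restricted isometry constant $\delta^{SS}$ is the maximum of $\|H_U^TH_U-I\|$ over all sets $U$ with at most $3k$ signal indices and at most $3s$ corruption indices.*

We write $\delta_{3k}(A)$ for the ordinary restricted isometry constant. We measure noise by $\omega:=\max_U\|H_U^Tw\|$, over the same sets $U$, so that $\omega\le\sqrt{1+\delta^{SS}}\,\|w\|$.

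**Algorithm 1** (A-HTP). Start from $x^{(0)}=0$. For $t=0,1,\dots$, with learning rate $\mu_t>0$:

1. Compute $l=x^{(t)}+\mu_tH^T(y-Hx^{(t)})$.
2. Let $S^{(t+1)}$ index the $k$ largest magnitudes of $l$ in the signal block and the $s$ largest in the corruption block. Ties go to the smaller index.
3. Let $x^{(t+1)}$ minimize $\|y-Hx\|$ over vectors supported in $S^{(t+1)}$.

The signal block of $x^{(t)}$ is the estimate $\beta^{(t)}$. For $n=s=0$, this is ordinary HTP.

## 3 Convergence Analysis for A-HTP

We track a potential that combines the residual with the energy of the coordinates that the algorithm has missed. For $\delta\in(0,1)$, put

$$\eta:=1-\delta^2,\qquad L:=1+\delta,\qquad\theta:=1-\tfrac1{\sqrt2},\qquad\kappa:=\sqrt2-1.$$

For $t\ge1$, define

$$\Phi_t:=\|y-Hx^{(t)}\|^2-\|w\|^2,\qquad D_t:=\|x^*_{T\setminus S^{(t)}}\|^2,\qquad V_t:=\frac\theta L\Phi_t+\kappa D_t.$$

**Lemma 1 (Potential inequality).** *Let $\delta^{SS}<\delta<2-\sqrt2$, and let $\mu_t=\mu$ satisfy*

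$$\delta<\mu\eta\qquad\text{and}\qquad\mu^2\le1/\eta+\theta/L^2.\tag{3}$$

*Put $K:=\delta^2/(\delta^2-(\delta^{SS})^2)$. There is $c\in(0,1]$, depending only on $\delta$ and $\mu$, such that for all $t\ge1$,*

$$V_{t+1}\le V_t-cD_t+K\omega^2/\eta,\tag{4}$$

$$\eta\|x^{(t)}-x^*\|^2\le D_t+K\omega^2.\tag{5}$$

This leads to the following guarantee. All proofs are in the appendix.

**Theorem 1.** *Assume (C1)–(C4). Let $\mu_t=\mu\in(0,5/4]$ and $\delta^{SS}<\delta_\star(\mu)$. There are $\gamma\in(0,1)$ and $C<\infty$, depending only on $\delta^{SS}$ and $\mu$, such that*

$$\|x^{(t)}-x^*\|\le C\gamma^t\|x^*\|+C\omega\qquad\text{for all }t\ge1.$$

*The same bound holds for any starting vector and any way of breaking ties.*

**Remarks on Theorem 1:**

1. Without noise, recovery is exact after finitely many steps. Once the error is below the smallest nonzero magnitude in $x^*$, the selected set contains $\operatorname{supp}(x^*)$.

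2. The proof adds up three inequalities. Two are those used by Foucart (2011), and the third is the standard descent inequality. Combining quadratic inequalities with multipliers is in the spirit of Lessard et al. (2016). What is new is the potential, with weights chosen so that nothing is lost on the extremal example of the next section.

## 4 A Matching Lower Bound

We first describe two three-dimensional traps. Let $\xi:=(1,1,0)^T$ and

$$R_a:=\frac12\begin{bmatrix}1&-1&\sqrt2\\-1&1&\sqrt2\\\sqrt2&\sqrt2&0\end{bmatrix},\qquad R_b:=\begin{bmatrix}1&0&0\\0&0&1\\0&1&0\end{bmatrix}.$$

Both matrices are symmetric and orthogonal. For either choice of $R$ and for $d\in(0,1)$, the Gram matrix $G:=I+dR$ therefore satisfies $\|G-I\|=d$.

**Lemma 2 (Traps).**

*(a) Let $R=R_a$, $\alpha:=2(1-d)/(2-d)$ and $\zeta:=\sqrt2d/(2-d)$. For $r=(\alpha,0,\zeta)^T-\xi$, we have $-Gr=(0,(1+d)\alpha,0)^T$. The same holds with coordinates 1 and 2 exchanged. Moreover, $\zeta>\alpha$ exactly when $d>2-\sqrt2$.*

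*(b) Let $R=R_b$. For $r=(1,0,d)^T-\xi$, we have $-Gr=(0,1-d^2,0)^T$.*

Trap (b) is a spurious fixed point for small learning rates, a familiar kind of obstruction (see Liu & Barber, 2020). Trap (a) does not depend on the learning rate. Least squares gives the false third coordinate more weight than the true coordinate selected with it. The false coordinate is thus never discarded, and the two true coordinates compete for a single place.

The next theorem realizes these traps through the interaction between the signal block and the corruption block, each of which is nearly perfectly conditioned.

**Theorem 2.** *Let $k,s\ge3$, $\varepsilon>0$, $\bar\mu\in(0,\infty)$ and $\delta\in(\delta_\star(\bar\mu),1)$. There exist $N<p$, a matrix $A\in\mathbb R^{N\times p}$ with $\delta_{3k}(A)\le\varepsilon$, a $k$-sparse $\beta^*$, and an $s$-cycle $P$ fixing the first $N-s-1$ measurements, such that the following holds for $w=0$ and every $0\le m\le N-s-1$.*

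1. *We have $\delta^{SS}<\delta$.*
2. *For every sequence $\mu_t\in(0,\bar\mu]$, Algorithm 1 has $\|\beta^{(t)}-\beta^*\|\ge1$ for all $t$.*
3. *If $m=N-s-1$, then $\delta_{3k}(A_1)<1/2$. If in addition $\delta>2-\sqrt2$, statement 2 holds for every sequence $\mu_t>0$.*

**Corollary 1.** *Ordinary HTP with unit step satisfies the bound of Theorem 1 whenever $\delta_{3k}(A)<2-\sqrt2$. For every $k\ge3$ and $\delta>2-\sqrt2$, there is a noiseless instance with $N<p$ and $\delta_{3k}(A)<\delta$ on which HTP, started at zero, fails for every sequence of positive step sizes.*

**Remarks on Theorem 2 and Corollary 1:**

1. The instance is fixed before the learning rates are chosen. Statement 3 therefore covers cross-validation, normalized steps, and even step rules that know $\beta^*$.

2. Exactly $N-s$ correspondences are correct, so $m=N-s-1$ reveals all of them but one. Since $\delta_{3k}(A_1)<1/2$, unit-step HTP on the known measurements alone recovers $\beta^*$. Supplying the other $s+1$ measurements to A-HTP destroys recovery.

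3. The range of $m$ is exact for these instances when $\bar\mu\ge1$. At $m=N-s$, the whole corruption block is selected. After its first step, A-HTP then coincides with HTP on the correct rows, whose isometry constant is also below $1/2$. It therefore converges with unit step.

4. The least-squares step lowers the threshold. Zhao & Luo (2023) prove that, if $x$ is $k$-sparse and $S$ indexes the $k$ largest magnitudes of $l$, then $\|x-l_S\|\le\frac{1+\sqrt5}2\|(x-l)_{S\cup\operatorname{supp}(x)}\|$. Applied in each block, this shows that the unit-step update $x^{(t+1)}=l_{S^{(t+1)}}$ converges for $\delta^{SS}<(\sqrt5-1)/2$. For $2-\sqrt2<\delta<(\sqrt5-1)/2$, this simpler iteration solves the instances on which A-HTP fails.

5. Theorem 2 rules out exact recovery, and hence any bound of the form in Theorem 1. It does not describe a typical Gaussian matrix. The signal also has some large coefficients, so the relative error may be small.

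## 5 Conclusion

We showed that the constant $1/\sqrt3$ in the guarantees for A-HTP and HTP can be raised to $2-\sqrt2$ and no further. The barrier survives true permutation errors, a nearly isometric sensing matrix, nearly complete knowledge of the correspondences and arbitrary tuning of the learning rate. For constant rates $\mu\le5/4$, the threshold is exactly $\delta_\star(\mu)$. For larger rates, we proved only that it is at most $2-\sqrt2$.

## References

- B. Adcock, A. Bao, J. D. Jakeman and A. Narayan. Compressed sensing with sparse corruptions: Fault-tolerant sparse collocation approximations. *SIAM/ASA J. Uncertain. Quantif.*, 2018.
- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- A. Bastounis and A. C. Hansen. On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels. *SIAM J. Imaging Sci.*, 2017.
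- T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.
- S. Foucart. Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM J. Numer. Anal.*, 2011.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- X. Li. Compressed sensing and matrix completion with constant proportion of corruptions. *Constr. Approx.*, 2013.
- H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference*, 2020.
- N. Meng and Y.-B. Zhao. Scaled-gradient hard thresholding algorithms for sparse signal recovery. arXiv:2610.41302, 2026.
- L. Peng, B. Wang and M. C. Tsakiris. Homomorphic sensing: Sparsity and noise. *ICML*, 2021.
- M. Slawski and E. Ben-David. Linear regression with sparsely permuted data. *Electron. J. Stat.*, 2019.
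- G. Sresth, S. Mulleti and A. Rajwade. Unlabeled compressive sensing under sparse permutation and prior information. *TMLR*, 2025.
- J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory*, 2018.
- Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. *Sci. China Math.*, 2023.

# Appendix

## A Proof of Theorem 1

Choose $\delta\in(\delta^{SS},\delta_\star(\mu))$. The first condition in equation 3 follows from equation 2. The second is automatic for $\mu\le1$. For $1<\mu\le5/4$, we have $\delta_\star(\mu)=2-\sqrt2$, and at that value of $\delta$,

$$1/\eta+\theta/L^2>1.63>25/16.$$

The second condition therefore holds once $\delta$ is close enough to $2-\sqrt2$. Thus Lemma 1 applies.

Write $r=x^{(t)}-x^*$, so that $\Phi_t=\|Hr\|^2-2\langle H^Tw,r\rangle$. Since $1-\delta>2/5$,

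$$\tfrac15\|r\|^2-5\omega^2\le\tfrac25\|r\|^2-2\omega\|r\|\le\Phi_t\le(L+1)\|r\|^2+\omega^2.$$

We also have $0\le D_t\le\|r\|^2$, $\ 1/6\le\theta/L\le2/5$ and $2\theta+\kappa=1$. Hence

$$\tfrac1{30}\|r\|^2-2\omega^2\le V_t\le\|r\|^2+\omega^2.\tag{6}$$

Equations 5 and 6 give $D_t\ge\eta V_t-(1+K)\omega^2$. Substituting this in equation 4, we obtain

$$V_{t+1}\le\rho V_t+K'\omega^2,\qquad\rho:=1-c\eta\in(0,1),\qquad K':=1+K+K/\eta.$$

Thus $V_t\le\rho^{t-1}V_1+K'\omega^2/(1-\rho)$. Whatever the set $S^{(1)}$ is, $D_1\le\|x^*\|^2$. Equations 5 and 6 then give $V_1\le(\|x^*\|^2+K\omega^2)/\eta+\omega^2$. The left inequality in equation 6 completes the proof, with $\gamma=\sqrt\rho$. The tie-breaking rule is used neither here nor in Lemma 1. ∎

## B Proof of Theorem 2

**Choice of trap.** There are two cases.

- *Case (a): $\delta>2-\sqrt2$.* Take $R=R_a$ and $2-\sqrt2<d<\min(\delta,3/5)$. Then $1/2<\alpha<\zeta<1$.
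- *Case (b): $\delta\le2-\sqrt2$.* Take $R=R_b$ and $\delta_\star(\bar\mu)<d<\delta$. Here $\delta_\star(\bar\mu)$ equals the second entry in equation 2, so $\bar\mu(1-d^2)<d$.

Put $G=I+dR$ and $\nu=\sqrt{1-d^2}$. Since $R^2=I$,

$$\nu^2I+dRG=G.\tag{7}$$

Decrease $\varepsilon$ so that $\varepsilon\le1/10$, $d+\varepsilon\le3/5$ and $d+3\varepsilon<\delta$.

**The permutation.** The last $s+1$ rows are called *special*, and are numbered $1,\dots,s+1$. Define $u,z^\circ\in\mathbb R^{s+1}$ by

$$(u_1,u_2,u_3)=(-1,0,-2),\qquad u_j=2-j\quad(4\le j\le s+1),$$

$$(z_1^\circ,z_2^\circ,z_3^\circ)=(1,1,0),\qquad z^\circ_j=1\quad(4\le j\le s),\qquad z^\circ_{s+1}=1-s.$$

Let $v=u-z^\circ$. Outside position 3, the vector $u$ takes each of the values $0,-1,\dots,1-s$ once. Subtracting $z^\circ$ lowers each value by one, except that $1-s$ becomes $0$. Hence an $s$-cycle fixing position 3 maps $v$ to $u$. Let $P$ be this cycle on the special rows and the identity elsewhere.

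**The matrix and the signal.** A bar over a vector denotes its first three entries. Put

$$b:=v-\begin{bmatrix}dR\xi\\0\end{bmatrix}\in\mathbb R^{s+1},\qquad h:=-G\bar b/\nu\in\mathbb R^3.$$

Let $e_4$ be the fourth unit vector of $\mathbb R^{k+1}$. For a number $M\ge3$, define

$$\beta^\circ:=(1,1,0,M,\dots,M)^T\in\mathbb R^{k+1},$$

$$B:=\begin{bmatrix}dR&0\\0&0\end{bmatrix}+\frac1Mbe_4^T\in\mathbb R^{(s+1)\times(k+1)},\qquad W:=\begin{bmatrix}\nu I_3&0\\0&I_{k-2}\end{bmatrix}+\frac1M\begin{bmatrix}h\\0\end{bmatrix}e_4^T.$$

For an integer $J$ and a matrix $F$ chosen below, let $A$ consist of $J$ stacked copies of $J^{-1/2}\operatorname{diag}(W,F)$, followed by the special rows $[B\ \ 0]$. The rows in the $J$ copies are called *ordinary*.

Let $\beta^*$ be $\beta^\circ$ padded with zeros. Since $B\beta^\circ=v$, the special entries of $y=PA\beta^*$ are $u$. The vector $z^*$ equals $z^\circ$ on the special rows and vanishes elsewhere.

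We fix the parameters in the following order.

1. Choose $M$ so large that $\|b\|/M\le\varepsilon$, $\ \|B^TB+W^TW-I\|\le\varepsilon$, and
$$M':=M+\big(h^T(\nu\xi+h)+b^Tu\big)/M>2.$$
This is possible because $b$ and $h$ do not depend on $M$, and $d^2+\nu^2=1$.

2. Choose $J$ so large that $6s/J\le\varepsilon^2$, $\ \|W\beta^\circ\|_\infty<\sqrt J$ and $\bar\mu/\sqrt J<\min(d,1/2)$.

3. Choose $F$ with $\delta_{3k}(F)\le\varepsilon$, having $p_F$ columns and $O_{k,\varepsilon}(\log p_F)$ rows. Such matrices exist (Baraniuk et al., 2008). Taking $p_F$ large gives $N<p$.

**Isometry constants.** We have $A^TA=\operatorname{diag}(B^TB+W^TW,\,F^TF)$, so $\delta_{3k}(A)\le\varepsilon$.

Let $\beta$ be $3k$-sparse, and let $z\in\mathbb R^N$ have support $Z$ with $|Z|\le3s$. Every ordinary row occurs $J$ times, so every ordinary entry of $A\beta$ has square at most $\|A\beta\|^2/J\le2\|\beta\|^2/J$. Together with $\|B\|\le d+\varepsilon$, this gives $\|(A\beta)_Z\|\le(d+2\varepsilon)\|\beta\|$. Therefore

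$$\big|\|A\beta+z\|^2-\|\beta\|^2-\|z\|^2\big|\le\varepsilon\|\beta\|^2+2(d+2\varepsilon)\|\beta\|\|z\|\le(d+3\varepsilon)(\|\beta\|^2+\|z\|^2).$$

This proves statement 1 for $m=0$. Increasing $m$ only deletes columns of $H$, so the statement holds for every $m$.

Deleting any set of special rows from $A$ leaves a matrix whose isometry constant is at most $\varepsilon+\|B\|^2\le0.46$. This proves the first part of statement 3.

**The first iteration.** The vector $l$ is a positive multiple of $H^Ty$. By construction, $\bar u=\bar v+\xi=G\xi+\bar b$. Using equation 7, the first three signal entries of $H^Ty$ are

$$\nu(\nu\xi+h)+dR\bar u=G\xi-G\bar b+dR\bar b=G\xi-\bar b=2G\xi-\bar u.$$

This vector is $(3,\,2,\,2+2\sqrt2d)$ in case (a), and $(3+2d,\,2,\,2+2d)$ in case (b). The next $k-2$ signal entries are $M',M,\dots,M$, and the others vanish. So the algorithm selects the signal indices $\{1,\dots,k+1\}\setminus\{2\}$.

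In the corruption block, the entries of $H^Ty$ are entries of $y$. The special entries other than $u_2=0$ have magnitude at least 1, and the ordinary entries have magnitude below 1. So the algorithm selects every special row except row 2.

For $j\in\{1,2\}$, let $S_j$ consist of the signal indices $\{1,\dots,k+1\}\setminus\{j\}$ and the special rows $\{1,\dots,s+1\}\setminus\{j\}$. We have shown that $S^{(1)}=S_2$.

**Both blocks reproduce the trap.** For $r\in\mathbb R^3$, let $\widehat r\in\mathbb R^{p+n}$ equal $r$ on signal indices $1,2,3$, equal $r$ on special rows $1,2,3$, and vanish elsewhere.

The vector $H\widehat r$ equals $\nu r/\sqrt J$ on the first three rows of each copy. It equals $dRr+r=Gr$ on the first three special rows, and it vanishes elsewhere. We compute $H^TH\widehat r$ from this.

- On signal indices $1,2,3$, it equals $\nu^2r+dRGr=Gr$.
- On signal index 4, it equals $(\nu h^Tr+\bar b^TGr)/M=0$, by the choice of $h$.
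- On all other signal indices, it vanishes.
- On the corruption block, it consists of the last $n$ entries of $H\widehat r$.

Consequently,

$$H^TH\widehat r=\widehat{Gr}+e,\qquad\|e\|_\infty\le\|r\|_\infty/\sqrt J,\tag{8}$$

where $e$ is supported on the ordinary rows whose correspondence is not known.

**Later iterations.** Suppose $S^{(t)}=S_2$, and take $r$ from Lemma 2. In both cases $\|r\|_\infty=1$. The vector $x^*+\widehat r$ is supported in $S_2$. By equation 8 and Lemma 2, it satisfies the normal equations on $S_2$. The columns of $H_{S_2}$ are independent because $\delta^{SS}<1$, so $x^{(t)}=x^*+\widehat r$.

The next vector $l$ has the same three entries on signal indices $1,2,3$ and on special rows $1,2,3$, namely

$$\text{(a)}\quad\big(\alpha,\ \mu_t(1+d)\alpha,\ \zeta\big),\qquad\qquad\text{(b)}\quad\big(1,\ \mu_t(1-d^2),\ d\big).$$

On the remaining indices of $S_2$, its entries have magnitude at least 1. All its other entries have magnitude at most $\mu_t\|e\|_\infty<\min(d,1/2)$. These are smaller than every entry on $S_2$, so they are not selected. Each block therefore discards just the smallest of its $k+1$, or $s+1$, remaining candidates.

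In case (b), this is index 2 in both blocks, so $S^{(t+1)}=S_2$.

In case (a), we have $\alpha<\zeta<1$, so the discarded index is 1 or 2. It is the same in both blocks, because they compare the same two numbers under the same tie-breaking rule. Hence $S^{(t+1)}\in\{S_1,S_2\}$. The argument from $S^{(t)}=S_1$ is identical, by the symmetric half of Lemma 2(a).

By induction, every iterate omits signal index 1 or 2, where $\beta^*$ equals 1. This proves statement 2.

If $m=N-s-1$, then $e=0$, and case (a) makes no use of the bound $\mu_t\le\bar\mu$. This completes statement 3. ∎

## C Proof of Corollary 1

The first claim is Theorem 1 with $n=s=0$ and $\mu=1$.

For the second claim, take $R=R_a$ and $2-\sqrt2<d<\min(\delta,3/5)$. Let $a=(1,1,\sqrt2/d,0,\dots,0)^T\in\mathbb R^{k+1}$, and define

$$\Gamma:=\operatorname{diag}(G,I_{k-2})+(ae_4^T+e_4a^T)/M.$$

For large $M\ge3$, we have $\|\Gamma-I\|<\min(\delta,1)$. Put $A=\operatorname{diag}(\Gamma^{1/2},F)$, where $F$ has more columns than rows and $\delta_{3k}(F)\le1/2$. Then $N<p$ and $\delta_{3k}(A)<\delta$. Take $\beta^*$ as in Appendix B. We have

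$$A^Ty=\big(2,\ 2,\ \sqrt2(d+1/d),\ M+2/M,\ M,\dots,M,\ 0,\dots,0\big)^T,$$

so the first selected set is $\{1,\dots,k+1\}\setminus\{j\}$ with $j\in\{1,2\}$.

Both vectors $r$ of Lemma 2(a) satisfy $\bar a^Tr=\alpha-2+\sqrt2\zeta/d=0$. Hence $A^TA$ maps $r$, padded with zeros, to $Gr$, padded with zeros. It follows as before that the least-squares iterate is $\beta^*$ plus the padded $r$. Up to exchanging coordinates 1 and 2, the next vector $l$ is

$$\big(\alpha,\ \mu_t(1+d)\alpha,\ \zeta,\ M,\dots,M,\ 0,\dots,0\big).$$

Since $\zeta>\alpha$ and $M>\alpha$, the next selected set has the same form. Thus a coefficient equal to 1 is omitted at every step. ∎

## D Lemmas

**Proof of Lemma 1.** Fix $t\ge1$. Write $S=S^{(t)}$, $S'=S^{(t+1)}$ and $U=S\cup S'\cup T$. Put

$$x=x^{(t)},\qquad r=x-x^*,\qquad g=H^T(y-Hx).$$

The normal equations give $g_S=0$. Hence $l=x+\mu g$ equals $x$ on $S$ and $\mu g$ outside $S$. We use three inequalities.

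*Isometry.* Since $g+r=(I-H^TH)r+H^Tw$ and $r$ is supported in $U$,

$$\|(g+r)_U\|^2\le(\delta^{SS}\|r\|+\omega)^2\le\delta^2\|r\|^2+K\omega^2.\tag{9}$$

The last step is the Cauchy–Schwarz inequality, using $(\delta^{SS}/\delta)^2+1/K=1$. The left side is at least $\|r_S\|^2=\|r\|^2-D_t$. This proves equation 5.

*Descent.* Let $\Delta=g_{S'\setminus S}/L-x_{S\setminus S'}$. The vector $x+\Delta$ is supported in $S'$, so its residual is at least that of $x^{(t+1)}$. Thus

$$\Phi_{t+1}-\Phi_t\le-2\langle g,\Delta\rangle+L\|\Delta\|^2=L\|x_{S\setminus S'}\|^2-\frac1L\|g_{S'\setminus S}\|^2.\tag{10}$$

*Selection.* In each block, $T$ and $S'$ have equal size, and $S'$ holds the largest magnitudes of $l$. Thus

$$\|l_{T\setminus S'}\|^2\le\|l_{S'\setminus T}\|^2.\tag{11}$$

Adding equations 9, 10 and 11 with weights $1/\eta$, $\theta/L$ and $1$ gives

$$\frac\theta L(\Phi_{t+1}-\Phi_t)+\sum_{i\in U}E_i\le\frac{K\omega^2}\eta,\tag{12}$$

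where

$$E_i:=\frac{(g_i+r_i)^2-\delta^2r_i^2}\eta+\frac{\theta g_i^2}{L^2}\mathbf 1_{i\in S'\setminus S}-\theta x_i^2\,\mathbf 1_{i\in S\setminus S'}+l_i^2\big(\mathbf 1_{i\in T\setminus S'}-\mathbf 1_{i\in S'\setminus T}\big).$$

We bound each $E_i$ separately, using the elementary inequality

$$\frac{(q-a)^2}\lambda+\frac{q^2}{\lambda'}\ge\frac{a^2}{\lambda+\lambda'}\qquad(\lambda,\lambda'>0).\tag{13}$$

Define

$$\kappa_1:=\frac{\delta^2}\eta-\frac1{\eta+L^2/\theta},\qquad\kappa_2:=\frac1{\eta+\mu^{-2}}-\frac{\delta^2}\eta.$$

With $a=x_i^*$, the seven possible cases are as follows.

| $i\in T$ | $i\in S$ | $i\in S'$ | $E_i$ | Lower bound |
|---|---|---|---|---|
| no | yes | yes | $x_i^2-x_i^2$ | $0$ |
| no | yes | no | $(1-\theta)x_i^2$ | $0$ |
| no | no | yes | $(1/\eta+\theta/L^2-\mu^2)g_i^2$ | $0$ |
| yes | yes | yes | $r_i^2$ | $0$ |
| yes | yes | no | $(x_i-a)^2+x_i^2/\sqrt2$ | $\kappa a^2$ |
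| yes | no | yes | $((g_i-a)^2-\delta^2a^2)/\eta+\theta g_i^2/L^2$ | $-\kappa_1a^2$ |
| yes | no | no | $((g_i-a)^2-\delta^2a^2)/\eta+\mu^2g_i^2$ | $\kappa_2a^2$ |

The third row uses equation 3, and the last three rows use equation 13.

Let $X_{\rm out}$, $X_{\rm in}$ and $X_{\rm miss}$ be the sums of $(x_i^*)^2$ over the indices in the last three rows, respectively. Then $D_t=X_{\rm in}+X_{\rm miss}$ and $D_{t+1}=X_{\rm out}+X_{\rm miss}$. Therefore

$$\sum_{i\in U}E_i\ge\kappa(D_{t+1}-D_t)+(\kappa-\kappa_1)X_{\rm in}+\kappa_2X_{\rm miss}.\tag{14}$$

It remains to show that the last two coefficients are positive.

The inequality $\kappa_2>0$ is equivalent to $\eta>\delta^2(\eta+\mu^{-2})$, that is, to $\eta^2>\delta^2/\mu^2$. This holds by equation 3.

Since $1/\theta=2+\sqrt2$,

$$\kappa_1=\frac{\delta^2}{1-\delta^2}-\frac1{(1+\delta)\big(3+\sqrt2+(1+\sqrt2)\delta\big)},$$

which is strictly increasing in $\delta\in(0,1)$. At $\delta=2-\sqrt2$, we have $1-\delta=\kappa$, $\delta^2=2\kappa^2$ and $1+\delta=2-\kappa$. The last bracket equals $3+2\sqrt2=\kappa^{-2}$. The value of $\kappa_1$ at that point is therefore

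$$\frac{2\kappa-\kappa^2}{2-\kappa}=\kappa.$$

Hence $\kappa_1<\kappa$ for $\delta<2-\sqrt2$. Equations 12 and 14 now give equation 4, with $c=\min\{1,\kappa-\kappa_1,\kappa_2\}$. ∎

**Proof of Lemma 2.** For $R=R_a$, direct multiplication gives

$$G\xi=(1,\,1,\,\sqrt2d)^T,\qquad G(\alpha,0,\zeta)^T=\Big(1,\ \frac{2d^2-d}{2-d},\ \sqrt2d\Big)^T.$$

The difference of the middle entries is $(2-2d^2)/(2-d)=(1+d)\alpha$. Both $G$ and $\xi$ are invariant under exchanging coordinates 1 and 2. Finally, $\zeta>\alpha$ means $\sqrt2d>2(1-d)$, which is equivalent to $d>2-\sqrt2$.

For $R=R_b$, we have $G\xi=(1+d,1,d)^T$ and $G(1,0,d)^T=(1+d,d^2,d)^T$. Subtracting gives the claim. ∎
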